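# How Much Coverage Does a Neural Network Certify? Minimax Off-Policy Evaluation under Restricted χ²-Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy evaluation in a Markov decision process with $\alpha$-smooth dynamics on a $d$-dimensional manifold. Our only coverage assumption is a bound $\kappa^2-1$ on the $\chi^2$-divergence between the target and data distributions, *restricted to ReLU networks of width $W$ and depth $L$*. We determine how the best achievable error depends on the size of these networks. With $K$ samples per step, $n=K/\kappa^2$ and $\alpha\ge d/2$, the minimax error at a fixed horizon is
$$n^{-1/2}+(nW^2L^2)^{-\alpha/(2\alpha+d)}$$
up to logarithmic factors. Thus the capacity of the network multiplies the sample size in the nonparametric rate. We also determine the rate for $\alpha<d/2$. One estimator attains these rates simultaneously for all architectures above a minimal size, with quadratic dependence on the horizon. As a consequence, a deep narrow network can certify root-$K$ evaluation when a shallow network with as many parameters cannot.

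## 1 Introduction

Off-policy evaluation (OPE) asks for the value of a target policy given data collected under another policy. Any guarantee requires the data to cover the target in some sense. Bounds on density ratios are often considered too demanding, and a popular alternative compares the two distributions only through a function class $\mathcal F$:
$$\chi^2_{\mathcal F}(q,\mu)=\sup_{f\in\mathcal F}\frac{(\mathbb E_qf)^2}{\mathbb E_\mu f^2}-1. \tag{1}$$
For linear models, this restricted divergence governs the minimax error (Duan et al., 2020).

Ji et al. (2022) carried (1) over to deep networks. For Besov-smooth dynamics on a manifold, they proved that neural fitted Q-evaluation has error $\tilde O(H^2\kappa K^{-\alpha/(2\alpha+d)})$ at horizon $H$. Their $\kappa$ is defined through the class $\mathcal Q$ of sums of a Besov function and a convolutional neural network (CNN). Since $\mathcal Q$ is dense, its restricted divergence is exactly Pearson's (Proposition 1). A real relaxation appears only when the Besov summand is dropped. The remaining class is finitely parametrized and nonconvex, and it need not contain the Q-functions. This raises the following question.

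> *If no network of a given size witnesses a large distribution shift, how accurately can the target policy be evaluated?*

**Main results.** Suppose that $1+\chi^2_{\mathcal F}\le\kappa^2$ at every step, where $\mathcal F$ consists of the networks of width $W$ and depth $L$. Put
$$n=\frac K{\kappa^2},\qquad V=W^2L^2,\qquad \bar d=\max\{2\alpha,d\},\qquad \Psi=\max\Big\{n^{-\alpha/\bar d},\ (nV)^{-\alpha/(\bar d+d)}\Big\}. \tag{2}$$

**(I)** There is an estimator with error $\tilde O(H^2\Psi)$. It does not need to know $W$, $L$, $\kappa$ or the behavior policy.

**(II)** Every estimator has worst-case error $\tilde\Omega(\Psi)$. Hence (2) is the minimax rate jointly in sample size, mismatch, width and depth.

Table 1 compares these results with earlier work. To our knowledge, no previous result determines how the error depends on the size of a nonlinear test class.

*Table 1. Fixed horizon; logarithmic factors are omitted.*

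| Work | Regularity | Coverage | Error |
|---|---|---|---|
| Duan et al. (2020) | Linear | Restricted to linear functions | $\kappa K^{-1/2}$ (leading term) |
| Ji et al. (2022) | Besov | Restricted to $\mathcal Q$, i.e. Pearson | $\kappa K^{-\alpha/(2\alpha+d)}$ |
| Wang et al. (2024) | Hölder, $\alpha>d/2$ | Data density bounded above and below | $K^{-\min\{1/2,\,\alpha/(2d)\}}$ |
| This work | Besov | Restricted to $W\times L$ networks | $\Psi$, upper and lower bounds |

**Additional Related Work.** Amortila et al. (2026) unify notions of coverage for linear classes. Haußmann et al. (2026) handle singular policies by smoothing, under a floor on the data density.

Our estimator builds on balancing weights (Kallus, 2018; Hirshberg and Wager, 2021). Its closest relative is the method of Li and Jiang (2026), which also matches moments forward in time and uses the telescoping argument in Appendix A.3. We add a filtering step, whose principle of removing more bad mass than good comes from robust statistics (Diakonikolas et al., 2016).

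Our lower bound is inspired by the observation of Arora et al. (2017) that small discriminators cannot distinguish a distribution from a large sample of it. It also uses moment-matching priors, which Zeng et al. (2024) applied to unknown propensities with discrete covariates.

**Notation.** We write $\nu(f)=\int f\,d\nu$, $f_+=\max\{f,0\}$ and $\ell=\log(eK)$. For a signed measure, $\|\nu\|_1=\sup_{|f|\le1}|\nu(f)|$. The largest measure dominated by both $\nu$ and $\nu'$ is $\nu\wedge\nu'$. In (1), $0/0=0$ and $a/0=\infty$ for $a>0$.

## 2 Preliminaries

### 2.1 Time-inhomogeneous Markov Decision Process

The state-action space is $\mathcal X=\mathcal S\times\mathcal A$. At step $h\le H$, a pair $x$ yields a reward in $[0,1]$ with mean $r_h(x)$ and a next state $s'\sim P_h(\cdot\mid x)$. The initial distribution and the target policy $\pi$ are known. Let $q_h$ be the law of the $h$-th state-action pair under $\pi$, and let
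$$\mathcal P_hf(x)=\mathbb E[f(s',a')\mid x],\qquad a'\sim\pi_{h+1}(\cdot\mid s').$$
Then $q_{h+1}(f)=q_h(\mathcal P_hf)$. The Q-functions satisfy $Q_h=r_h+\mathcal P_hQ_{h+1}$ with $Q_{H+1}=0$, and the policy value is $v^\pi=q_1(Q_1)$.

### 2.2 Besov Functions on a Manifold

Let $\mathcal X\subset[-B,B]^D$ be a compact smooth $d$-dimensional submanifold. Fix $\beta>0$, centers $z_1,\dots,z_{N_{\mathcal X}}\in\mathcal X$ and affine maps $\phi_i:\mathbb R^D\to\mathbb R^d$ such that:

- the open Euclidean balls $\mathbb B(z_i,\beta/2)$ cover $\mathcal X$;
- $\phi_i$ maps $\mathcal X\cap\mathbb B(z_i,2\beta)$ diffeomorphically onto an open subset of $(0,1)^d$.

Rescaled tangent projections have these properties when $\beta$ is a small multiple of the reach, as in Ji et al. (2022). With $U_i=\mathcal X\cap\mathbb B(z_i,\beta)$, define
$$\|g\|_{\mathcal B}=\max_i\ \inf\big\{\|f\|_{B^\alpha_{p,\infty}(\mathbb R^d)}:\ g=f\circ\phi_i\text{ on }U_i\big\}.$$
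Throughout, $1\le p\le\infty$ and $\alpha>d/p$. The space $B^\alpha_{p,\infty}$ contains $B^\alpha_{p,q}$ for every $q$.

### 2.3 Neural Networks

Let $\mathcal F(W,L)$ be the class of feed-forward ReLU networks with at most $L$ hidden layers, each of width at most $W$. Write $\kappa_{\mathcal F}(q,\mu)=(1+\chi^2_{\mathcal F}(q,\mu))^{1/2}$. This is the least $\kappa$ such that
$$|q(f)|\le\kappa\|f\|_{L^2(\mu)}\quad\text{for all }f\in\mathcal F.$$

**Proposition 1.**

(a) *If $\mathcal Q$ contains a nonzero multiple of every smooth function, then $\chi^2_{\mathcal Q}$ is Pearson's divergence.*

(b) *Let $\mathcal C$ be a CNN class of Ji et al. (2022) with $J\ge D$ channels, $L>D$ convolutional layers in total, filter size at least two, and any positive bounds on the weights and on the output over $\mathcal X$. Then $\kappa_{\mathcal F(J,L-D)}\le\kappa_{\mathcal C}\le\kappa_{\mathcal F(DJ,L)}$.*

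The proof is in Appendix D. By part (b), the results below apply to CNNs with $V=J^2L^2$, up to factors polynomial in $D$.

## 3 Filtered Balancing

At step $h$ we observe $\mathcal D_h=\{(x_{h,k},r_{h,k},s'_{h,k})\}_{k=1}^K$, where the $x_{h,k}$ are i.i.d. from an unknown distribution $\mu_h$. Let $\mathfrak F_h$ be the $\sigma$-field generated by $\mathcal D_1,\dots,\mathcal D_{h-1}$ and $(x_{h,k})_k$. Given $\mathfrak F_h$, the pairs $(r_{h,k},s'_{h,k})$ are drawn independently from the decision process at $x_{h,k}$. This includes both the independent batches of Ji et al. (2022) and $K$ independent episodes.

Fix $c_0\ge\|1\|_{\mathcal B}$ and set
$$\mathcal G=\{g:\|g\|_\infty\le1,\ \|g\|_{\mathcal B}\le c_0\},\qquad \|\nu\|_{\mathcal G}=\sup_{g\in\mathcal G}|\nu(g)|,\qquad \|g\|_h^2=\sum_{k=1}^Kg(x_{h,k})^2.$$
The class $\mathcal G$ is convex and symmetric, and it contains $1$. We identify a vector $w_h\in\mathbb R^K$ with the measure $\sum_kw_{h,k}\delta_{x_{h,k}}$.

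> **Algorithm 1** (parameters $\rho,\varepsilon>0$). Set $\nu_1=q_1$. For $h=1,\dots,H$:
>
> 1. **Filter.** Start from $\nu=\nu_h$. While some $g\in\mathcal G$ has $\nu(g_+)>2\rho\|g_+\|_h+4\varepsilon$, replace $\nu$ by $(1-g_+)\nu$. Call the result $\bar\nu_h$.
> 2. **Balance.** Choose $w_h\ge0$ with $\|w_h\|_2\le2\rho$ and $\|w_h-\bar\nu_h\|_{\mathcal G}\le4\varepsilon$.
> 3. **Propagate.** If $h<H$, set $\nu_{h+1}=\sum_kw_{h,k}\,\delta_{s'_{h,k}}\otimes\pi_{h+1}(\cdot\mid s'_{h,k})$.
>
> Output $\hat v_{\rho,\varepsilon}=\sum_{h,k}w_{h,k}r_{h,k}$ and the error certificate
> $$\Gamma_{\rho,\varepsilon}=H\sum_h\|w_h-\nu_h\|_{\mathcal G}+2H^{3/2}\rho\sqrt\ell.$$

The filter terminates because each pass removes mass exceeding $4\varepsilon$. The balancing step is then feasible: $\mathcal G$ is symmetric, and Sion's minimax theorem gives
$$\min_{w\ge0,\ \|w\|_2\le2\rho}\ \sup_{g\in\mathcal G}(\bar\nu_h-w)(g)=\sup_{g\in\mathcal G}\big\{\bar\nu_h(g)-2\rho\|g_+\|_h\big\}\le4\varepsilon.$$
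To make the choices measurable, use the first violating $g$ in a countable dense subset of $\mathcal G$, and the feasible $w_h$ of least norm.

Our estimator $\hat v$ runs Algorithm 1 for all $\rho,\varepsilon\in\{2^{-j}:0\le j\le\lceil\log_2K\rceil\}$. It selects the run with the smallest certificate and clips its output to $[0,H]$.

## 4 Main Results

**Assumption 1 (Low-dimensional state-action space).** *$\mathcal X$ is as in Section 2.2.*

**Assumption 2 (Bellman smoothness).** *For every $h$ and every bounded measurable $f$, we have $\|r_h\|_{\mathcal B}\le c_0$ and $\|\mathcal P_hf\|_{\mathcal B}\le c_0\|f\|_\infty$.*

Ji et al. (2022) impose this smoothing property on bounded networks $f$ whose size grows with $K$. We impose it on all bounded $f$, so that the model does not depend on the architecture. It holds, for example, when the mean rewards and the transition densities are uniformly Besov in $x$.

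Constants $C,C_0,C_1,\dots$ in the upper bounds depend only on $d,\alpha,p,c_0,B,\beta$ and $N_{\mathcal X}$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $W\ge C_0D$ and $L\ge C_0\log(eDK)$, and suppose that $\kappa_{\mathcal F(W,L)}(q_h,\mu_h)\le\kappa\le\sqrt K$ for all $h$. Then*
$$\mathbb E|\hat v-v^\pi|\le CH^2\,\Psi\,\ell^{5/2}.$$

**Theorem 2.** *Suppose Assumption 1 holds. Let $W\ge D$, $L\ge1$, $H\ge1$ and $2\le\kappa\le\sqrt K$. There are an initial distribution and a target policy such that, with independent batches,*
$$\inf_{\tilde v}\ \sup\ \mathbb E|\tilde v-v^\pi|\ge c\,\Psi\,\ell^{-2}.$$
*The supremum is over processes satisfying Assumption 2 and data distributions with $\max_h\kappa_{\mathcal F(W,L)}(q_h,\mu_h)\le\kappa$. The constant $c>0$ depends only on $\mathcal X$, its atlas, $\alpha$, $p$ and $c_0$.*

The proofs are in Appendices A and C. Enlarging the network can increase $\kappa$, but it also increases $V$. Since $\hat v$ does not depend on $(W,L)$, it attains the best tradeoff between the two on every instance.

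In the following discussion we fix $H$ and ignore logarithmic factors.

**(I) Capacity multiplies the sample size.** Let $\alpha\ge d/2$. For networks of logarithmic size, the minimax rate is $n^{-\alpha/(2\alpha+d)}$. So the exponent obtained by Ji et al. (2022) under Pearson coverage is attainable, and optimal, when coverage is tested only by very small networks. As the network grows, the rate improves as though there were $nV$ samples, until it reaches $n^{-1/2}$. For every $\alpha$, the improvement stops exactly at
$$V\asymp n^{d/\bar d}. \tag{3}$$

**(II) A depth separation.** Fix $\kappa\ge2$ and $\alpha\ge d/2$, and allow $K^{d/(2\alpha+d)}$ parameters. This is the budget used by Ji et al. (2022).

- At logarithmic depth, $V\approx K^{d/(2\alpha+d)}$. The minimax exponent is
$$\frac12-\frac{d^2}{2(2\alpha+d)^2}.$$
Such networks suffice for optimal regression (Yang, 2024), yet they do not certify root-$K$ evaluation at any finite smoothness.
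- The CNN of Ji et al. (2022) has order $D$ channels and order $K^{d/(2\alpha+d)}$ blocks. Taking its hidden constants large enough, $V\gtrsim K^{2d/(2\alpha+d)}$, which meets (3). The minimax exponent is $1/2$.

For $\alpha=d$, the very small, shallow and deep networks give exponents $1/3$, $4/9$ and $1/2$.

**(III) The cost of an unknown behavior policy.** For $\alpha<d/2$, the rate is $(n\min\{V,n\})^{-\alpha/(2d)}$. For small networks this is slower than the regression rate. The loss comes from not knowing the data distribution, as the next result shows (Appendix D).

**Proposition 2.** *Let $H=1$, let the size conditions of Theorems 1 and 2 hold, and suppose that $\mu_1$ is known. For every $\alpha>d/p$, the minimax error is $\max\{n^{-1/2},(nV)^{-\alpha/(2\alpha+d)}\}$ up to logarithmic factors.*

The networks enter the proof of Theorem 1 only through the following inequality.

**Theorem 3.** *Let $W\ge C_0D$, $L\ge C_0\log(eDK)$ and $\kappa_{\mathcal F(W,L)}(q,\mu)\le\kappa$. For all $g\in\mathcal G$ and $t\in[1/K,1]$,*
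$$q(g>t)^2\le C\ell\,\kappa^2\Big(1+\frac{t^{-d/\alpha}}V\Big)\,\mu(g>t/2).$$

Approximating $g$ by one network would leave an additive error of order $V^{-\alpha/d}$. Theorem 3 has no additive term, and so it remains useful far below the resolution of the network.

***Sample Complexity Comparison.*** By Theorems 1 and 2, the sample size needed for a small error $\epsilon$ is
$$K=\tilde\Theta\Big(\kappa^2\epsilon^{-\bar d/\alpha}\Big(1+\frac{\epsilon^{-d/\alpha}}{W^2L^2}\Big)\Big).$$
The price of testing coverage with a finite network is thus the ratio of the metric entropy $\epsilon^{-d/\alpha}$ to the capacity of the network. The bound of Ji et al. (2022) is $\tilde O(\kappa^{2+d/\alpha}\epsilon^{-2-d/\alpha})$, with $\kappa$ the average of the Pearson coefficients over steps.

### 4.1 Proof Overview of Theorems 1–3

**Step 1: Cover a level set by many networks.** An adaptive partition splits the manifold into $\tilde O(1+t^{-d/\alpha}/V)$ pieces. On each piece, one network resolves $g$ to accuracy of order $t$. Applying coverage on each piece and then Cauchy–Schwarz gives Theorem 3.

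**Step 2: Pass to the sample.** Integrating over levels gives $q_h(g_+)\le\rho\|g_+\|_h+\varepsilon$ with $\varepsilon\approx\Psi$. Every measure dominated by $q_h$ inherits this inequality.

**Step 3: Propagate without amplification.** By Step 2, the filter removes at least as much erroneous mass as correct mass. Errors therefore add over time rather than multiply.

**Step 4: Hide the target from the networks.** Split $2N$ points at random into two halves. Networks of capacity $V$ separate the halves only on a fraction of about $V/N$. The data may therefore give one half a mass of only about $V/(N\kappa^2)$, which yields the lower bound.

## 5 Conclusion

We determined the minimax error of OPE, up to logarithms, when the $\chi^2$-divergence is restricted to networks of a given width and depth. The architecture enters only through $W^2L^2$. We do not claim that the factor $H^2$ is optimal. Our estimator uses the manifold and the Besov ball, and we make no claim about its computational cost. Whether a fitted Q-evaluation method attains the same rates remains open.

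## Appendix A. Proof of Theorem 1

For $\alpha>d/p$, the unit ball of $B^\alpha_{p,\infty}([0,1]^d)$ has sup-norm entropy $O(t^{-d/\alpha})$ (Birman and Solomyak, 1967; Edmunds and Triebel, 1996). Applying this in each chart gives
$$\log\mathcal N(t,\mathcal G,\|\cdot\|_\infty)\le Ct^{-d/\alpha},\qquad 0<t\le1. \tag{4}$$

Put $b=\bar d/(2\alpha)\ge1$. By (2), $\Psi^{2b}\ge1/n$ and $\Psi^{2b+d/\alpha}\ge1/(nV)$. Hence $K^{-1/2}\le\Psi^b\le\Psi\le1$, and for $t\in[\Psi,1]$,
$$\frac{1+t^{-d/\alpha}/V}{n}\le2\Psi^{2b},\qquad t^{1-d/(2\alpha)}\le\Psi^{1-b}. \tag{5}$$

### A.1 An Empirical Transfer Inequality

**Lemma 1.** *For each $h$, with probability at least $1-K^{-2}$,*
$$q_h(g_+)\le C_1\ell^{3/2}\big(\Psi^b\|g_+\|_h+\Psi\big)\quad\text{for all }g\in\mathcal G.$$

*Proof.* Let $\mathcal T=\{2^j\Psi:j\ge0\}\cap(0,1]$, so that $|\mathcal T|\le C\ell$. For each $t\in\mathcal T$, take a minimal $t/16$-net of $\mathcal G$. If $\tilde g$ is a net element within $t/16$ of $g$, then
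$$\{g>t/2\}\subset\{\tilde g>3t/8\}\subset\{g>t/4\}.$$
By the Chernoff bound, a binomial variable $S$ satisfies $\mathbb ES\le2S+2y$ with probability at least $1-e^{-y}$. Apply this to the number of samples in each set $\{\tilde g>3t/8\}$. By (4) and a union bound, with probability at least $1-K^{-2}$, all $g\in\mathcal G$ and $t\in\mathcal T$ satisfy
$$K\mu_h(g>t/2)\le32t^{-2}\|g_+\|_h^2+C(t^{-d/\alpha}+\ell).$$
Theorem 3 and (5) then give
$$t\,q_h(g>t)\le C\sqrt\ell\,\Psi^b\big(\|g_+\|_h+\Psi^{1-b}+t\sqrt\ell\big).$$
The lemma follows from $q_h(g_+)\le\Psi+\sum_{t\in\mathcal T}t\,q_h(g>t)$ and $\sum_{t\in\mathcal T}t\le2$. ∎

### A.2 Error Propagation

Take $C_1\ge1$ and a sufficiently large constant $C_2\ge C_1$. We may assume $2C_2\ell^{5/2}\Psi\le1/(4H)$, since otherwise the theorem follows from $|\hat v-v^\pi|\le H$. The grid then contains values
$$\rho\in[C_1\ell^{3/2}\Psi^b,\ 2C_1\ell^{3/2}\Psi^b],\qquad \varepsilon\in[C_2\ell^{5/2}\Psi,\ 2C_2\ell^{5/2}\Psi].$$

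**Lemma 2.** *For this run, $\sum_h\|w_h-\nu_h\|_{\mathcal G}\le15H\varepsilon$ with probability at least $1-2HK^{-2}$.*

*Proof.* Since $1\in\mathcal G$ and $\nu_{h+1}(1)=w_h(1)$, we always have $w_h(1)\le1+4h\varepsilon\le2$.

Define $m_1=q_1$ and $m_h(f)=w_{h-1}(\mathcal P_{h-1}f)$ for $h\ge2$. Then $m_h$ is the conditional mean of $\nu_h$ given $\mathfrak F_{h-1}$, and $m_h(1)=\nu_h(1)$. Define the "good parts" of these measures by
$$\lambda_h=m_h\wedge q_h,\qquad \psi_h=\frac{d\lambda_h}{dm_h},\qquad \hat\lambda_h=\psi_h\nu_h.$$
We take a version of $\psi_h$ with values in $[0,1]$ that is jointly measurable in $x$ and $\mathfrak F_{h-1}$.

*Concentration.* Let $Z_g=(\hat\lambda_h-\lambda_h)(g_+)$, which vanishes for $h=1$. For $h\ge2$, condition on $\mathfrak F_{h-1}$. Then $Z_g$ is a sum of independent centered variables with weights $w_{h-1,k}$. Its increments satisfy $|Z_g-Z_{g'}|\le4\|g-g'\|_\infty$. By Hoeffding's inequality, they are also sub-Gaussian with parameter $2\rho\|g-g'\|_\infty$.

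Apply Dudley's chaining bound, stopped at scale $\Psi$, together with (4) and (5). With probability at least $1-K^{-2}$,
$$\sup_{g\in\mathcal G}|Z_g|\le C\Big(\Psi+\rho\int_{\Psi/2}^1u^{-d/(2\alpha)}du+\rho\sqrt\ell\Big)\le C(\Psi+\rho\ell\Psi^{1-b})\le\varepsilon, \tag{6}$$
where the last step fixes $C_2$. From now on, assume that (6) and the conclusion of Lemma 1 hold for all $h$. Since $\lambda_h\le q_h$ and $g=g_+-(-g)_+$,
$$\hat\lambda_h(g_+)\le\rho\|g_+\|_h+2\varepsilon\quad\text{for all }g\in\mathcal G,\qquad \|\hat\lambda_h-\lambda_h\|_{\mathcal G}\le2\varepsilon. \tag{7}$$

*The filter.* Before any pass, the current measure is $\theta'\nu_h$ for some function $0\le\theta'\le1$. By (7), the pass removes mass
$$\nu_h(\theta'g_+)>2\rho\|g_+\|_h+4\varepsilon\ge2\hat\lambda_h(\theta'g_+).$$
Write $\bar\nu_h=\theta\nu_h$. Summing over the passes gives $\hat\lambda_h(1-\theta)\le(\nu_h-\hat\lambda_h)(1-\theta)$. Therefore
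$$\|\bar\nu_h-\hat\lambda_h\|_1\le(\nu_h-\hat\lambda_h)(\theta)+\hat\lambda_h(1-\theta)\le(\nu_h-\hat\lambda_h)(1)\le(m_h-\lambda_h)(1)+\varepsilon,$$
where the last step is (6) with $g=1$.

*The recursion.* The triangle inequality along $w_h,\bar\nu_h,\hat\lambda_h,\lambda_h,q_h$ gives
$$\|w_h-q_h\|_{\mathcal G}\le7\varepsilon+(m_h-\lambda_h)(1)+(q_h-\lambda_h)(1)=7\varepsilon+\|m_h-q_h\|_1.$$
By Assumption 2, $\mathcal P_hf\in\mathcal G$ whenever $|f|\le1$. Thus $\|m_{h+1}-q_{h+1}\|_1\le\|w_h-q_h\|_{\mathcal G}$, and by induction $\|w_h-q_h\|_{\mathcal G}\le7h\varepsilon$.

The mass removed at step $h$ is $R_h=(\nu_h-\bar\nu_h)(1)\le\nu_h(1)-w_h(1)+4\varepsilon$. These bounds telescope:
$$\sum_hR_h\le1-w_H(1)+4H\varepsilon\le11H\varepsilon.$$
Finally, $\|w_h-\nu_h\|_{\mathcal G}\le R_h+4\varepsilon$. ∎

### A.3 Selecting the Parameters

For any run, telescoping gives
$$\hat v_{\rho,\varepsilon}-v^\pi=\sum_h(w_h-\nu_h)(Q_h)+\sum_{h,k}w_{h,k}\zeta_{h,k},$$
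where
$$\zeta_{h,k}=r_{h,k}+\int Q_{h+1}(s'_{h,k},a)\,\pi_{h+1}(da\mid s'_{h,k})-Q_h(x_{h,k}).$$
Assumption 2 implies $Q_h/H\in\mathcal G$. So the first sum is at most $H\sum_h\|w_h-\nu_h\|_{\mathcal G}$ in absolute value.

The vector $w_h$ is $\mathfrak F_h$-measurable and has norm at most $2\rho$. Given $\mathfrak F_h$, the $\zeta_{h,k}$ are independent and centered, and each lies in an interval of length $H$. Applying Hoeffding's lemma successively in $h$ shows that the second sum is sub-Gaussian with variance proxy $H^3\rho^2$.

Hence $|\hat v_{\rho,\varepsilon}-v^\pi|\le\Gamma_{\rho,\varepsilon}$ holds on the whole grid with probability at least $1-C\ell^2K^{-2}$. On the event of Lemma 2, the smallest certificate is at most $CH^2\ell^{5/2}\Psi$. The exceptional events contribute at most $CH(H+\ell^2)K^{-2}$ to the risk, which is absorbed because $\Psi\ge K^{-1/2}$. ∎

## Appendix B. Proof of Theorem 3

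### B.1 Supporting Results

Let $r=\lfloor\alpha\rfloor+1$ and $p<\infty$. For a cube $I\subset\mathbb R^d$, define
$$E(F,I)=\int_{\mathbb R^d}\int_{\{z:\ z,\,z+ry\in I\}}\frac{|\Delta_y^rF(z)|^p}{|y|^{d+\alpha p}}\,dz\,dy,$$
where $\Delta^r_y$ is the $r$-th order difference. We use three known results.

**(B1)** For cubes with disjoint interiors, $\sum_IE(F,I)\le C\|F\|^p_{B^\alpha_{p,p}(\mathbb R^d)}$. Moreover, some polynomial $P$ of degree less than $r$ satisfies
$$\|F-P\|_{B^\alpha_{p,p}([0,1]^d)}\le C\,E(F,[0,1]^d)^{1/p}.$$
These follow from the characterization of Besov seminorms by averaged differences and from Whitney's inequality (Triebel, 1983; DeVore and Sharpley, 1993; Dekel and Leviatan, 2004).

**(B2)** (Yang, 2024, Theorem 2.2.) Let $1\le p\le\infty$ and $\alpha>d/p$, and let $W,L$ exceed a constant. Every $F$ on $[0,1]^d$ is within $C\|F\|_{B^\alpha_{p,p}}(WL)^{-2\alpha/d}$ of $\mathcal F(W,L)$ in sup norm.

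**(B3)** (Yarotsky, 2017, Propositions 2 and 3.) On bounded intervals, squares and products can be approximated to accuracy $\delta\le1$ with constant width and depth $O(\log(e/\delta))$. By composition, so can polynomials on $[0,1]^d$ with bounded degree and coefficients.

### B.2 Construction of the Test Networks

Fix a chart $i$, and write $g=f\circ\phi_i$ on $U_i$ with $\|f\|_{B^\alpha_{p,\infty}}\le2c_0$. If $p=\infty$, multiply $f$ by a smooth cutoff equal to one on $[0,1]^d$, and replace $p$ by a finite exponent above $\max\{1,d/\alpha\}$. So we may assume $p<\infty$.

**Step 1: Truncate.** Let $F$ be the sum of the Littlewood–Paley blocks of $f$ up to level $j_0$. The $j$-th block has $L^p$ norm $O(2^{-j\alpha})$ and sup norm $O(2^{-j(\alpha-d/p)})$. Since $t\ge1/K$, some $j_0\le C\ell$ gives
$$\|f-F\|_\infty\le t/20,\qquad \|F\|^p_{B^\alpha_{p,p}}\le C\ell.$$

**Step 2: Partition.** We use the subdivision scheme of Birman and Solomyak (1967). Let $\eta\in(0,1]$. Starting from $[0,1]^d$, split a dyadic cube $I$ of side $2^{-j}$ into its $2^d$ children whenever
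$$2^{-j(\alpha p-d)}E(F,I)>\eta^p.$$
By (B1), at most $\min\{2^{jd},\,C\ell\eta^{-p}2^{-j(\alpha p-d)}\}$ cubes are split at level $j$. Since $\alpha p>d$, the process terminates. Summing the two geometric series shows that the number of final cubes is at most
$$C(\ell\eta^{-p})^{d/(\alpha p)}\le C\ell\eta^{-d/\alpha}.$$

**Step 3: Approximate on each cube.** For a final cube $I$, let $F_I$ be $F|_I$ rescaled to the unit cube. A change of variables gives $E(F_I,[0,1]^d)\le\eta^p$. By (B1), some polynomial $P$ satisfies $\|F_I-P\|_{B^\alpha_{p,p}}\le C\eta$. As $\alpha>d/p$ and $\eta\le1$, the sup norm of $P$ is bounded by a constant, and hence so are its coefficients.

By (B2), a network of width $\lfloor W/2\rfloor$ and depth $\lfloor L/2\rfloor$ approximates $F_I-P$ within $C'\eta V^{-\alpha/d}$. Choose
$$\eta=\min\{1,\ tV^{\alpha/d}/(20C')\}.$$
There are then at most $C\ell(1+t^{-d/\alpha}/V)$ final cubes.

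Approximate $P$ within $t/20$ by (B3), add the two networks, and undo the rescaling. This gives a network $u_I$ with $|u_I-f|\le3t/20$ on the closed cube $I$. By continuity, for small $\iota>0$ we have $|u_I-f|\le t/5$ on the $\iota$-neighborhood of every final cube $I$. Any $2^d+1$ of these closed cubes have empty intersection. By compactness, the same holds for their $\iota$-neighborhoods when $\iota$ is small.

**Step 4: Localize.** By (B3), there is a network $S$ of width $CD$ and depth $C\log(eD)$ with $|S(x)-\|x-z_i\|_2^2|\le\beta^2/4$ on $\mathcal X$. The $\ell_1$-distance to a cube is computed exactly by one ReLU layer. With $z=\phi_i(x)$, define
$$T_I(x)=\Big(\min\Big\{1,\frac{10u_I(z)}t-7\Big\}-\frac{\operatorname{dist}_1(z,I)}\iota-\Big(\frac{4S(x)}{\beta^2}-2\Big)_+\Big)_+.$$
For $C_0$ large, $T_I\in\mathcal F(W,L)$. It takes values in $[0,1]$, and for $x\in\mathcal X$ it has two properties:

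- If $\|x-z_i\|_2<\beta/2$, $z\in I$ and $g(x)>t$, then $T_I(x)=1$.
- If $T_I(x)>0$, then $x\in U_i$, $\operatorname{dist}_1(z,I)<\iota$ and $u_I(z)>7t/10$. In particular, $g(x)>t/2$.

**Step 5: Sum.** Collecting these networks over all charts gives $T_1,\dots,T_m$ with $m\le C\ell(1+t^{-d/\alpha}/V)$. On $\mathcal X$ they satisfy
$$\mathbf 1\{g>t\}\le\sum_jT_j,\qquad \sum_jT_j^2\le2^dN_{\mathcal X}\,\mathbf 1\{g>t/2\}.$$
Coverage and the Cauchy–Schwarz inequality now give
$$q(g>t)\le\kappa\sum_j\|T_j\|_{L^2(\mu)}\le\kappa\big(m\,2^dN_{\mathcal X}\,\mu(g>t/2)\big)^{1/2}.\qquad∎$$

## Appendix C. Proof of Theorem 2

### C.1 Hiding a Distribution from All Networks

**Lemma 3.** *Let $W\ge D$ and $\gamma=\min\{1,\,C_3V\log^2(eN)/N\}$, where $C_3$ is a large absolute constant. Any $2N$ distinct points of $\mathbb R^D$ can be labeled $x_1,\dots,x_N,x_1',\dots,x_N'$ so that the following holds. If $q^\circ$ and $q'$ are uniform on $\{x_j\}$ and $\{x_j'\}$, then*
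$$|q^\circ(f)|\le2\|f\|_{L^2(q')}+2\sqrt\gamma\,\|f\|_{L^2(q^\circ)}\quad\text{for all }f\in\mathcal F(W,L).$$

*Proof.* The claim is trivial if $\gamma=1$. So assume $\gamma<1$, which implies $V\le N$.

ReLU networks with $m$ parameters and $L$ hidden layers have VC dimension $O(mL\log m)$ (Bartlett et al., 2019). Here $m=O(W^2L)$, so the sets $\{f>t\}$ have VC dimension $O(V\log(eV))$. By Sauer's lemma, they cut out fewer than $e^\Lambda$ subsets of the $2N$ points, where $\Lambda=CV\log^2(eN)$.

Pair the points arbitrarily, and let independent fair coins choose $x_j$ within each pair. For a fixed subset $A$, the quantity $N(q^\circ-q')(A)$ is a sum of at most $|A|=N(q^\circ+q')(A)$ independent signs. By Hoeffding's inequality and a union bound, some labeling satisfies
$$(q^\circ-q')(A)\le\sqrt{\frac{2\Lambda\,(q^\circ+q')(A)}N}\le\frac{(q^\circ+q')(A)}3+\frac{3\Lambda}{2N}$$
for all the subsets cut out. For $C_3$ large, this gives $q^\circ(A)\le2q'(A)+\min\{\gamma,q^\circ(A)\}$.

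Take $A=\{f>t\}$, use Markov's inequality, and integrate over $t>0$:
$$q^\circ(f)\le2q'(f_+)+\int_0^\infty\min\Big\{\gamma,\frac{q^\circ(f^2)}{t^2}\Big\}dt=2q'(f_+)+2\sqrt\gamma\,\|f\|_{L^2(q^\circ)}.$$
The same argument applies to $-f$. ∎

### C.2 A Family of Hard Instances

Fix integers $N,M\ge1$. Choose $2N$ points of $\mathcal X$ at mutual distance at least $cN^{-1/d}$, and label them by Lemma 3. Put $\eta=1/(4M)$ and $\vartheta=2\gamma/\kappa^2\le1/2$. For parameters $u_j\in[M^{-2},1]$, define
$$q_1=\eta q^\circ+(1-\eta)q',\qquad \mu_1=(1-\vartheta)q'+\frac\vartheta N\sum_j\big(u_j\delta_{x_j}+(1-u_j)\delta_{x_j'}\big).$$
Each measure factors into a state distribution and a policy. For $q_1$, this defines the initial distribution and $\pi_1$, neither of which depends on $(u_j)$.

*Coverage.* For every network $f$, Lemma 3 gives
$$|q_1(f)|\le(1+\eta)\|f\|_{L^2(q')}+2\eta\sqrt\gamma\,\|f\|_{L^2(q^\circ)}.$$
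Also $\mu_1\ge\frac12q'+\vartheta M^{-2}q^\circ$. By Cauchy–Schwarz and $\kappa\ge2$,
$$q_1(f)^2\le\Big(2(1+\eta)^2+\frac{4\eta^2\gamma M^2}\vartheta\Big)\mu_1(f^2)\le\frac{25+\kappa^2}8\,\mu_1(f^2)\le\kappa^2\mu_1(f^2).$$

*Rewards.* Let $\varphi_j:\mathbb R^D\to[0,1]$ be rescaled copies of a smooth bump, with $\varphi_j(x_j)=1$ and radius one third of the separation $cN^{-1/d}$. For any signs $e_j$, the $k$-th derivatives of $\sum_je_j\varphi_j$ are $O(N^{k/d})$ in every chart. Hence $\|\sum_je_j\varphi_j\|_{\mathcal B}=O(N^{\alpha/d})$. Let the first reward be Bernoulli with mean
$$r^\pm=\tfrac12\pm\delta\sum_je_j\varphi_j,\qquad 0<\delta\le c_1N^{-\alpha/d}.$$
For a small constant $c_1\le1/4$, we have $\|r^\pm\|_{\mathcal B}\le c_0$.

All transitions lead to one fixed state. For $h\ge2$, the rewards vanish and $\mu_h=q_h$. Then Assumption 2 and the coverage condition hold, and the value is
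$$v^\pm=\tfrac12\pm\eta\delta\bar e,\qquad \bar e=\frac1N\sum_je_j.$$

### C.3 The Case $\alpha\ge d/2$

The argument in this subsection is valid for every $\alpha$. Take $M=1$ and $u_j=e_j=1$. The two instances have the same $\mu_1$, and their values differ by $\delta/2$. The Kullback–Leibler divergence between their data laws is at most $16K\vartheta\delta^2=32n\gamma\delta^2$. Le Cam's two-point method therefore bounds the risk below by
$$c\min\{N^{-\alpha/d},(n\gamma)^{-1/2}\}.$$

Choosing $N=1$ gives $cn^{-1/2}$. If $V\le n^{d/(2\alpha)}$, we also choose $N=\lceil(nV)^{d/(2\alpha+d)}\rceil$, for which $\gamma\le CV\ell^2/N$. Together these choices give the lower bound
$$c\,\ell^{-1}\max\{n^{-1/2},(nV)^{-\alpha/(2\alpha+d)}\}. \tag{8}$$
For larger $V$ the first term is the maximum, so (8) still holds. The bound holds even when $\mu_1$ is known. For $\alpha\ge d/2$, the maximum in (8) equals $\Psi$.

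### C.4 The Case $\alpha<d/2$

Now $\Psi=(n\min\{V,n\})^{-\alpha/(2d)}$. Choose
$$N=\big\lceil C_4\ell\sqrt{n\min\{V,n\}}\,\big\rceil,\qquad M=\lceil\log_2N\rceil+4,\qquad \delta=c_1N^{-\alpha/d}.$$
For $C_4$ large, $N\ge128M$ and $K\vartheta=2n\gamma\le N$. To check the latter, use $\gamma\le1$ when $V\ge n$. Otherwise use the definition of $\gamma$ and the bound $\log(eN)\le(2+\log(2C_4))\ell$.

*The prior.* Let $Z_1,\dots,Z_N$ be independent copies of $\mathrm{Bin}(2M,\frac12)-M$, conditioned to be nonzero. Set $u_j=Z_j^2/M^2$ and $e_j=(-1)^{Z_j+1}$. A difference of order $2M$ annihilates polynomials of lower degree, so
$$\sum_{i=-M}^M(-1)^i\binom{2M}{M+i}i^{2k}=0\qquad(0\le k<M).$$
The term $i=0$ contributes only when $k=0$. It follows that
$$\mathbb E[e_ju_j^k]=0\quad(1\le k<M),\qquad \mathbb Ee_j\ge4^{-M}\binom{2M}M\ge\frac1{2\sqrt M}. \tag{9}$$
By Chebyshev's inequality, $\bar e\ge1/(4\sqrt M)$ except with probability at most $16M/N\le1/8$.

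*Indistinguishability.* Let $\mathbb P^\pm$ be the laws of the data under $r^\pm$, averaged over the prior. Generate each observation by first drawing a label. The label is $0$ with probability $1-\vartheta$, and is each $j\in\{1,\dots,N\}$ with probability $\vartheta/N$.

Label $0$ produces $x\sim q'$ and a fair reward. Label $j$ produces the outcomes $(x_j,1)$, $(x_j,0)$, $(x_j',1)$, $(x_j',0)$ with respective probabilities
$$u_j(\tfrac12\pm\delta e_j),\qquad u_j(\tfrac12\mp\delta e_j),\qquad \tfrac12(1-u_j),\qquad \tfrac12(1-u_j).$$

The labels are independent of the prior. Given the labels, the averaged likelihood therefore factorizes over $j$. If label $j$ occurs $n_j$ times, its factor is the expectation of a product of $n_j$ of the terms above. Since $e_j^2=1$, the part of this factor that depends on the sign is a linear combination of the moments $\mathbb E[e_ju_j^k]$ with $1\le k\le n_j$. By (9), it vanishes when $n_j<M$. Hence
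$$\mathrm{TV}(\mathbb P^+,\mathbb P^-)\le\mathbb P\Big(\max_{j\ge1}n_j\ge M\Big)\le N\binom KM\Big(\frac\vartheta N\Big)^M\le\frac N{M!}\le\frac18.$$

*The risk.* Draw the sign uniformly at random. For any estimator $\tilde v$, the test that compares $\tilde v$ with $1/2$ errs with probability at least $7/16$. So with probability at least $5/16$, the test errs and $\bar e\ge1/(4\sqrt M)$. On that event,
$$|\tilde v-v^\pi|\ge\frac{\eta\delta}{4\sqrt M}\ge c\,\ell^{-3/2-\alpha/d}\,\Psi\ge c\,\ell^{-2}\Psi.\qquad∎$$

## Appendix D. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** (a) By Cauchy–Schwarz, $\chi^2_{\mathcal Q}\le\chi^2$. Conversely, suppose $\kappa=\kappa_{\mathcal Q}(q,\mu)<\infty$. By homogeneity, $|q(f)|\le\kappa\|f\|_{L^2(\mu)}$ for all smooth $f$. Smooth functions are dense in $L^2(q+\mu)$, so the inequality holds for all bounded measurable $f$.

Indicators show that $q\ll\mu$. For $f=\min\{dq/d\mu,k\}$ we get $\mu(f^2)\le q(f)\le\kappa\|f\|_{L^2(\mu)}$. Letting $k\to\infty$ gives $1+\chi^2\le\kappa^2$.

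(b) Each convolutional layer is a feed-forward layer of width at most $DJ$. This gives the second inequality.

For the first, place the nonnegative vector $(x_1+B,\dots,x_D+B)$ in one channel using one layer. In each of the next $D-1$ layers, copy the existing channels and append a shift of the last one, using a filter of size two. The first row now holds all $D$ coordinates. Filters of size one can then run any member of $\mathcal F(J,L-D)$ in that row, and the output layer reads off the result.

It remains to meet the bounds. Multiply all filters and output weights by $a>0$, and multiply the biases in layer $j$ by $a^j$, counting the output as layer $L+1$. This multiplies the function by $a^{L+1}$, so the ratio in (1) is unchanged. For small $a$, all bounds on the weights and on the output hold. ∎

**Proof of Proposition 2.** Let $\tau$ denote the stated rate. The lower bound is (8).

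For the upper bound, note that $\kappa^2(1+\tau^{-d/\alpha}/V)\le2K\tau^2$. Apply Theorem 3 and Markov's inequality at the levels $t=2^j\tau\le1$, and sum as in Lemma 1. This gives
$$q_1(g)\le\tau+R\|g\|_{L^2(\mu_1)}\quad\text{for all }g\in\mathcal G,\qquad R=C\ell^{3/2}\sqrt K\,\tau.$$
The ball of radius $R$ in $L^2(\mu_1)$ is weakly compact. By Sion's theorem, it contains a function $\omega$ with $|q_1(g)-\mu_1(\omega g)|\le\tau$ for all $g\in\mathcal G$. Since $r_1\in\mathcal G$, the estimator $K^{-1}\sum_k\omega(x_{1,k})r_{1,k}$ has bias at most $\tau$. Its standard deviation is at most $R/\sqrt K=C\ell^{3/2}\tau$. ∎
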